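\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\y}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Max}{Max}

\begin{document}

\title{A Dichotomy for the Existence of the MLE in Dyadic Network Models,\\
and the Universality of the $p_1$ Model with Reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{RPF10} reduced the existence of the maximum likelihood estimator (MLE) in the Holland--Leinhardt $p_1$ model to a linear program, and found by computation that reciprocation makes the geometry of the model far more complicated. We explain this by a dichotomy for dyad-independent exponential families with node effects and global effects. The deciding condition is whether the projected edge directions of the polytope of a single dyad are linearly independent. If they are, existence of the MLE is a condition on the cycles of an explicit digraph, and both the facet coefficients of the marginal polytope and the MLE are polynomially bounded in the number $n$ of nodes. If they are not, deciding existence is P-complete, and facet coefficients and finite MLEs reach size $2^{\Theta(n)}$. The $p_1$ model is of the first kind without reciprocation and of the second kind with it. We also prove that every logistic regression with rational covariates, together with its fiber and its extended MLE, is reproduced exactly by the $p_1$ model with reciprocation on a suitable network.\\

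\noindent{\bf Keywords}: Algebraic statistics, Holland--Leinhardt $p_1$ model, Marginal polytope, Maximum likelihood, P-completeness, Universality.
\end{abstract}

\section{Introduction}

The $p_1$ model of \citet{HL81} explains a directed network by the tendencies of its nodes to send, receive and reciprocate edges. Its MLE may fail to exist, and one would like to recognize this from the network. For the Bradley--Terry, Rasch and $\beta$ models this can be done through a connectivity condition or through the Erd\H{o}s--Gallai inequalities. For $p_1$, \citet{RPF10} reduced the question to a linear program and computed the facets of the marginal cone for small networks. They described patterns leading to nonexistence in the absence of reciprocation. With constant reciprocation they found $94{,}337$ facets already on six nodes, and no general rule.

We show that no rule of the classical kind survives reciprocation, and we determine exactly which models have one. The main result, Theorem~\ref{thm:main}, divides dyadic models into \emph{tame} and \emph{wild} ones by a test on a single dyad. Every tame model has a graph-theoretic existence criterion. In every wild model, a single observed network can encode an arbitrary linear program. For the original Holland--Leinhardt model the consequences are as follows.
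\begin{enumerate}
\item Deciding whether the MLE exists is P-complete. The reduction to linear programming can therefore be reversed.
\item Some facets of the marginal polytope require integer coefficients of size $2^{\Omega(n)}$.
\item There are networks for which the MLE exists and $|\hat\rho|\ge 2^{\Omega(n)}$. Some of their fitted probabilities are positive but doubly exponentially small.
\item Every logistic regression with rational covariates occurs inside the model (Theorem~\ref{thm:univ}).
\end{enumerate}
Section~\ref{sec:models} defines the models and reviews earlier work. Section~\ref{sec:mle} proves the dichotomy, and Section~\ref{sec:p1} returns to $p_1$.

\section{Dyadic models: notation, examples, and structure}\label{sec:models}

Let $S$ be a finite set of dyad states, with an involution $s\mapsto\bar s$ that describes the same dyad from its other end. A \emph{network} on $n\ge3$ nodes is an array $x=(x_{ij})_{i\ne j}$ of states with $x_{ji}=\bar x_{ij}$. A \emph{dyadic model} consists of maps $f\colon S\to\Z^k$ and $g\colon S\to\Z^m$, with $k\geq1$ and $m\ge0$, and an integer matrix $\sigma$ such that
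\[
\sigma^2=I,\qquad f(\bar s)=\sigma f(s),\qquad g(\bar s)=g(s).
\]
We assume that the \emph{dyad polytope} $Q=\conv\{(f(s),g(s)):s\in S\}$ has dimension $k+m$, and we write $\tau=\sigma^\top$.

The parameter $\zeta=(\theta_1,\dots,\theta_n,r)$ consists of node effects $\theta_i\in\R^k$ and a global effect $r\in\R^m$. The dyads are independent, and $p_{ij}(s)$ is proportional to the exponential of the \emph{score}
\[
\zeta_{ij}(s)=\ip{\theta_i}{f(s)}+\ip{\theta_j}{f(\bar s)}+\ip{r}{g(s)}
=\ip{\theta_i+\tau\theta_j}{f(s)}+\ip r{g(s)}.
\]
The sufficient statistic $t(x)$ lists the sums $\sum_{j\ne i}f(x_{ij})$ for all $i$, followed by $\sum_{i<j}g(x_{ij})$. The \emph{marginal polytope} $P_n$ is the convex hull of its values. The data consist of one network.

Call $\zeta$ \emph{trivial} if every $\zeta_{ij}$ is constant on $S$. This means that $r=0$ and $\theta_i+\tau\theta_j=0$ for all $i\neq j$. So the trivial vectors form the space
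\[
L_n=\{(z,\dots,z,0):z+\tau z=0\}.
\]
We measure a parameter by its largest log-odds,
\[
\|\zeta\|=\max_{i\ne j}\ \max_{s,s'}\ |\zeta_{ij}(s)-\zeta_{ij}(s')|,
\]
which does not depend on identifiability constraints. Throughout, the positive constants $c,C$ and all implied constants depend only on the model. Since $Q$ has full dimension, $|r|$, $|\theta_i+\tau\theta_j|$ and $|\theta_i-\theta_j|$ are at most $C\|\zeta\|$ for $i\ne j$.

Project the edge vectors of $Q$ to $\R^k$ and discard the zero vectors. The lines spanned by the remaining ones are the \emph{directions} of the model. They span $\R^k$. The model is \emph{tame} if it has exactly $k$ directions, and \emph{wild} otherwise.

Table~\ref{tab} gives examples. In the $p_1$ models a state $(a,b)\in\{0,1\}^2$ records the edges $i\to j$ and $j\to i$, and $\sigma$ exchanges the first two coordinates. The first two entries of $\theta_i$ are the sender and receiver effects $\alpha_i,\beta_i$. The density parameter is absorbed into the node effects, as is $\rho$ in the last row.

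\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Model & $S$ & $f$ & $g$ & $k$ & Directions & Class\\
\hline
$\beta$-model & $\{0,1\}$ & $s$ & -- & 1 & 1 & tame\\
Bradley--Terry & $\{\pm1\}$ & $s$ & -- & 1 & 1 & tame\\
\quad with one tie parameter & $\{0,\pm1\}$ & $s$ & $s^2$ & 1 & 1 & tame\\
\quad with individual tie parameters & $\{0,\pm1\}$ & $(s,s^2)$ & -- & 2 & 3 & wild\\
$p_1$, $\rho_{ij}=0$ & $\{0,1\}^2$ & $(a,b)$ & -- & 2 & 2 & tame\\
$p_1$, $\rho_{ij}=\rho$ & $\{0,1\}^2$ & $(a,b)$ & $ab$ & 2 & 4 & wild\\
$p_1$, $\rho_{ij}=\rho+\rho_i+\rho_j$ & $\{0,1\}^2$ & $(a,b,ab)$ & -- & 3 & 6 & wild\\
\hline
\end{tabular}
\caption{Some dyadic models. The last two have constant and edge-dependent reciprocation.}
\label{tab}
\end{table}

\subsection{Earlier results}

Connectivity criteria are due to \citet{Ze29} and \citet{Fo57} for paired comparisons, and to \citet{Fi81} for the Rasch model. \citet{BW04} study extensions with ties. \citet{RPF13} treat the $\beta$-model through the facets of the polytope of degree sequences. The tame half of our theorem puts criteria of this type into one statement. For $p_1$ with reciprocation, the available exact method is linear programming \citep{RPF10,FR12}. Recent work avoids nonexistence by using other estimators \citep{FJTY26,YLZ26}.

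Several hardness results are related to the wild half. \citet{JZT15} prove that maximizing reciprocity for given degrees is NP-hard. That is an integer problem, whereas existence of the MLE depends only on the convex hull. \citet{DO06} prove that every rational polytope is a three-way transportation polytope, and Theorem~\ref{thm:univ} is modeled on their result. \citet{SV19} and \citet{FrRe21} construct maximum entropy and array scaling problems whose accurate approximate solutions are exponentially large. The idea of using a point exponentially close to a face comes from those papers. Their constructions choose the support of the problem. Here the model is fixed, there are no structural zeros, and each dyad is observed exactly once.

\section{Maximum likelihood estimation in dyadic models}\label{sec:mle}

\subsection{Geometric preliminaries}

Write $\Max(w,r)$ for the set of states that maximize $\ip w{f(s)}+\ip r{g(s)}$. The states in $\Max(\theta_i+\tau\theta_j,r)$ are \emph{maximal} for $\zeta$ in the dyad $(i,j)$. The \emph{defect} of a state is the maximal score minus its own score. Note that the defect of $s$ is at most $-\log p_{ij}(s)$. Put
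\[
\N(x)=\{\zeta: x_{ij}\text{ is maximal for $\zeta$ for all }i\ne j\}.
\]
We say that $\zeta'$ \emph{respects} $\zeta$ if, in every dyad, all states maximal for $\zeta$ are maximal for $\zeta'$. Facet normals are always outer normals.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] The MLE exists for $x$ if and only if $\N(x)=L_n$.
\item[(ii)] Modulo $L_n$, every $\zeta$ is a nonnegative combination of integer facet normals of $P_n$ that respect $\zeta$.
\item[(iii)] Let $\zeta^*$ be a facet normal. The vectors that respect it form the set $\R_{\ge0}\zeta^*+L_n$. The vectors that give equal scores, in each dyad, to the states maximal for $\zeta^*$ form the space $\R\zeta^*+L_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ip\zeta{t(x)}=\sum_{i<j}\zeta_{ij}(x_{ij})$, and the terms can be maximized separately. Hence $\N(x)$ is the normal cone of $P_n$ at $t(x)$, and $L_n$ consists of the functionals constant on $P_n$. So (i) restates the classical criterion that $t(x)$ lie in the relative interior of $P_n$ \citep{BN78}.

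The face exposed by $\zeta$ is the convex hull of the $t(x)$ with $\zeta\in\N(x)$. Thus $\zeta'$ respects $\zeta$ exactly when it lies in the normal cone of that face. It gives equal scores to the maximal states exactly when it is constant on that face. This proves (ii) and (iii).
\end{proof}

Let $F_{ij}$ be the smallest face of $Q$ containing $(f(x_{ij}),g(x_{ij}))$. The state $x_{ij}$ is maximal exactly when no edge leaving a vertex of $F_{ij}$ increases the score. So $\N(x)$ is defined by
\begin{equation}\label{eq:edges}
\ip{(\theta_i+\tau\theta_j,\,r)}{v'-v}\le0
\qquad(i\ne j,\ \ v\text{ a vertex of }F_{ij},\ \ vv'\text{ an edge of }Q).
\end{equation}
We abbreviate this system as $M\zeta\le0$. The edges at a vertex span $\R^{k+m}$, so $\ker M=L_n$.

\subsection{Existence of the MLE: the dichotomy}

Let $H_n$ be the least number such that every facet of $P_n$ has an integer normal $\zeta$ with $\|\zeta\|\le H_n$. Let $R_n$ be the largest value of $\|\hat\zeta\|$ among networks on $n$ nodes whose MLE $\hat\zeta$ exists, or $0$ if there are none.

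\begin{theorem}\label{thm:main}
Fix a dyadic model.
\begin{enumerate}
\item[(a)] If it is tame, then existence of the MLE is characterized by the cycle conditions of Proposition~\ref{prop:tame} and can be decided in nondeterministic logarithmic space (NL). Moreover,
\[
H_n=O(n^{m+1}),\qquad R_n=O(n^{m+3}).
\]
\item[(b)] If it is wild, then deciding whether the MLE exists for a given network is P-complete under logspace reductions. Moreover,
\[
H_n=2^{\Theta(n)},\qquad R_n=2^{\Theta(n)}.
\]
\end{enumerate}
\end{theorem}

Tests of connectivity, and tests of Erd\H{o}s--Gallai type on sorted degrees, belong to the parallel complexity class NC. No wild model has such a test unless $\mathrm{P}=\mathrm{NC}$. The bounds on $H_n$ and $R_n$ separate the two classes without any complexity assumption.

Section~\ref{sec:tame} proves (a) and the upper bounds in (b). Section~\ref{sec:links} shows how to do arithmetic with the parameters of a wild model. Sections~\ref{sec:hard} and~\ref{sec:large} deduce the rest of (b).

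\subsection{Tame models and upper bounds}\label{sec:tame}

Suppose the model is tame. The map $(\sigma,I)$ is a symmetry of $Q$, so $\sigma$ permutes the directions. As $\sigma$ is an involution, we can choose rational vectors $e_1,\dots,e_k$ along them so that $\sigma$ permutes $E=\{\pm e_1,\dots,\pm e_k\}$.

Define a digraph $\Gamma(x)$ on $\{1,\dots,n\}\times E$, with arcs labeled by vectors in $\R^m$, by going through the inequalities \eqref{eq:edges}:
\begin{itemize}
\item if $v'-v=\lambda(e,\gamma)$ with $\lambda>0$ and $e\in E$, add an arc $(i,e)\to(j,-\sigma e)$ labeled $\gamma$;
\item if $v'-v=(0,\gamma)$, add a loop labeled $\gamma$ at every vertex.
\end{itemize}
The label of a directed cycle is the sum of the labels of its arcs. Using both signs of each variable is the standard device for inequalities with two unit coefficients; see \citet{Mi06}.

\begin{proposition}\label{prop:tame}
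In a tame model the MLE exists if and only if
\begin{enumerate}
\item[(i)] every arc of $\Gamma(x)$ lies on a directed cycle, and
\item[(ii)] the labels of the directed cycles generate $\R^m$ as a convex cone.
\end{enumerate}
These conditions can be decided in NL.
\end{proposition}

\begin{proof}
An \emph{$r$-potential} is a function $y$ on the vertices with $y(\text{head})\ge y(\text{tail})+\ip r\gamma$ for every arc, where $\gamma$ is its label. Through $y(i,e)=\ip{\theta_i}e$, the elements of $\N(x)$ correspond to the $r$-potentials that are odd in $e$.

Exchanging $i$ and $j$ in \eqref{eq:edges} shows that each arc $(i,e)\to(j,-\sigma e)$ has a mirror arc $(j,\sigma e)\to(i,-e)$ with the same label. So if $y$ is an $r$-potential, then so is $(i,e)\mapsto-y(i,-e)$, and the average of the two is odd. An $r$-potential exists exactly when $\ip r\gamma\le0$ for the label $\gamma$ of every directed cycle. Hence (ii) says that $r=0$ throughout $\N(x)$.

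Now let $r=0$. If (i) holds, every potential is constant along arcs, so $M\zeta=0$ and $\zeta$ is trivial. If some arc lies on no cycle, the indicator of the set reachable from its head is a potential that increases strictly along that arc. Its odd average does so too, and gives a nontrivial element of $\N(x)$. Lemma~\ref{lem:geom}(i) now gives the criterion.

Condition (i) is a reachability condition. Cycle labels have a fixed denominator and size $O(n)$. If (ii) fails, Cramer's rule therefore gives a nonzero integer $r$ of size $O(n^m)$ for which no cycle has positive weight. We can run through these $r$ in logarithmic space, asking for each whether some closed walk of length at most $2kn$ has positive weight. Each question is in NL. Since NL is closed under complement \citep{Im88}, so is the whole test.
\end{proof}

\begin{lemma}\label{lem:cramer}
Let $M'$ consist of rows of $M$, and let $b$ have entries in $\{0,\pm1\}$. If $M'\zeta=b$ is solvable, then it has a solution $\zeta'/\Delta$, where $\Delta$ is a positive integer and $\zeta'$ is an integer vector with entries of size at most $\Lambda_n$. Here $\Lambda_n=2^{O(n)}$ for every model, and $\Lambda_n=O(n^{m+1})$ for tame models.
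\end{lemma}

\begin{proof}
There are $kn+m$ unknowns, and the rows of $M$ have bounded $\ell_1$ norm. The general bound follows from Cramer's rule.

In a tame model, use the coordinates $\ip{\theta_i}{e_a}$ and divide each row by its factor $\lambda$, if it has one. Then $M'=(J\ \ G)$, where each row of $J$ has at most two nonzero entries, equal to $\pm1$, and $G$ has $m$ columns. The entries of $G$ and $b$ lie in a fixed finite set of rationals.

Let $J_1$ be a maximal nonsingular square submatrix of $J$. View its columns as vertices and its rows as edges or half-edges. Each connected component has as many rows as columns, so it is a tree with one more edge or half-edge. Solving along the tree shows that the entries of $J_1^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$.

Extend $J_1$ to a maximal nonsingular submatrix
$\left(\begin{smallmatrix}J_1&G_1\\J_2&G_2\end{smallmatrix}\right)$
of $M'$, and set the other unknowns to zero. The remaining coordinates of $r$ solve
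\[
(G_2-J_2J_1^{-1}G_1)\,r=b_2-J_2J_1^{-1}b_1 .
\]
This system has order at most $m$, bounded denominators, and entries of size $O(n)$. So $r$ has numerators and a common denominator of size $O(n^m)$. The other unknowns are $J_1^{-1}(b_1-G_1r)$, which costs one more factor $O(n)$. Returning to the original coordinates costs a constant factor.
\end{proof}

A facet normal spans an extreme ray of $\N(x)/L_n$ for some $x$. Apply Lemma~\ref{lem:cramer} to the rows that vanish on it, with right side $0$, together with one other row, with right side $-1$. This gives $H_n=O(\Lambda_n)$.

Next suppose that the MLE exists. Then $\{\zeta:M\zeta\le\mathbf 1\}$ is a polytope modulo $L_n$. By the lemma, $\|\zeta\|=O(\Lambda_n)$ at its vertices, and hence on all of it. Comparing the likelihoods at $\hat\zeta$ and at $0$ shows that each observed state has defect at most $\binom n2\log|S|$ for $\hat\zeta$. Its point in $Q$ is a fixed convex combination, with positive weights, of the vertices of $F_{ij}$. So these vertices have defect $O(n^2)$, and $M\hat\zeta\le Cn^2\mathbf 1$. Therefore $R_n=O(n^2\Lambda_n)$.

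This proves Theorem~\ref{thm:main}(a) and the upper bounds in (b). Existence of the MLE is always decidable in P, by linear programming.

\subsection{Arithmetic in wild models}\label{sec:links}

For the rest of Section~\ref{sec:mle} the model is wild.

\begin{lemma}\label{lem:circuit}
There are $r^0\in\R^m$, an integer $\kappa\ge3$, and nonzero rational vectors $u_1,\dots,u_\kappa$ whose only linear relation, up to scale, is $u_1+\dots+u_\kappa=0$, with the following property. For each $a$ there is a set $A_a=\Max(w_a^0,r^0)$ such that $\conv f(A_a)$ has dimension $k$ and has a facet with outer normal $\nu_a\in\{u_a,-u_a\}$.
\end{lemma}

\begin{proof}
For fixed $r$, the polytopes $\conv f(\Max(w,r))$, $w\in\R^k$, are the cells of a regular subdivision of $\conv f(S)$; see \citet{DRS10}. Suppose that, for every $r$, the facet normals of the $k$-dimensional cells lie on at most $k$ lines. These normals include those of $\conv f(S)$, which span $\R^k$. So the $k$ lines are independent and do not depend on $r$. All $k$-dimensional cells are then parallelotopes with the same $k$ edge directions.

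Every edge of $Q$ is exposed by some $(w,r)$. Its projection is therefore a point or an edge of such a cell, and the model is tame. This is a contradiction. So some $r^0$ gives more than $k$ lines. Choose a minimal dependent set among them and scale the normals to sum to zero.
\end{proof}

Let $A_a'\subsetneq A_a$ consist of the states whose images lie on the facet with normal $\nu_a$. For \emph{every} $r$ we have
\begin{equation}\label{eq:step}
A_a\subseteq\Max(w,r),\quad A'_a\subseteq\Max(w',r)
\quad\Longrightarrow\quad w'-w\in\R_{\ge0}\,\nu_a .
\end{equation}
Indeed, $\ip{w'-w}{f(s)}$ is constant on $A_a'$ and is no larger on the rest of $A_a$. Equality of the scores within each of the two sets is already enough to give $w'-w\in\R\nu_a$. Also, $A_a\subseteq\Max(w,0)$ implies $w=0$.

A \emph{template} is a set of nodes with requirements of the form ``these states are maximal in this dyad''. To add a \emph{link} of type $a$ from $i$ to $i'$, call $i$ the \emph{anchor} and $i'$ the \emph{free end} if $\nu_a=u_a$, and the other way round if $\nu_a=-u_a$. Add a new \emph{helper} node $h$. Require $A_a$ to be maximal in the dyad (anchor,\,$h$), and $A'_a$ in the dyad (free end,\,$h$). By \eqref{eq:step}, the link forces
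\[
\theta_{i'}-\theta_i=\lambda u_a\quad\text{for some }\lambda\ge0.
\]
We call $\lambda$ its \emph{length}. A \emph{polygon} consists of nodes $i_0,i_1,\dots,i_\kappa=i_0$ with a link of type $a$ from $i_{a-1}$ to $i_a$ for each $a$. By Lemma~\ref{lem:circuit}, all its links have the same length.

\paragraph{The frame.}
Consider one polygon, which has $2\kappa$ nodes including its helpers. Its requirements can be met with a small positive length: take $r=r^0$ and place each helper so that $\theta_{\rm anchor}+\tau\theta_h=w^0_a$. Length is linear in $\zeta$ and vanishes on trivial vectors. So Lemma~\ref{lem:geom}(ii) gives an integer facet normal $\zeta^*=(\theta^*,r^*)$ of $P_{2\kappa}$ that meets the requirements with positive length. Rescale all $u_a$ and $\nu_a$ by a common factor to make this length $1$.

Let $w_a=\theta^*_{\rm anchor}+\tau\theta^*_h$ for the link of type $a$. The states in $A_a'$ are maximal both at $w_a$ and at $w_a+\nu_a$. By convexity,
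\begin{equation}\label{eq:range}
A_a\subseteq\Max(w_a,r^*),\qquad A'_a\subseteq\Max(w_a+\lambda\nu_a,r^*)\quad(0\le\lambda\le1).
\end{equation}
The \emph{frame} is the template on these $2\kappa$ nodes that requires every state maximal for $\zeta^*$ to be maximal. By Lemma~\ref{lem:geom}(iii), its solutions form the set $\R_{\ge0}\zeta^*+L_{2\kappa}$. We write $o$ for its node $i_0$.

\paragraph{Additive systems.}
An \emph{additive system} has finitely many real variables, among them a \emph{unit} $y_0$. Its constraints are equations $y+y'=y''$, where $y''$ is a different variable from $y$ and $y'$, and inequalities $y\le y'$. It always includes $0\le y\le y_0$ for every variable $y$. We turn it into a template as follows.
\begin{enumerate}
\item Start with the frame, and let $v(y_0)$ be its node $i_1$.
\item For every other variable $y$, add a node $v(y)$ and links of type $1$ from $o$ to $v(y)$ and from $v(y)$ to $v(y_0)$.
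\item For each further inequality $y\le y'$, add a link of type $1$ from $v(y)$ to $v(y')$.
\item For each equation $y+y'=y''$, add two polygons. The first has $(i_0,i_1)=(o,v(y))$, the second has $(i_0,i_1)=(v(y'),v(y''))$, and their other nodes are new. Add a link of type $1$ from the node $i_{\kappa-1}$ of the first to the node $i_{\kappa-1}$ of the second.
\end{enumerate}
The last step is a form of the classical addition of segments by parallel lines.

Given values $\y$ of the variables with $y_0=1$, define a parameter $\zeta(\y)$ as follows. It agrees with $\zeta^*$ on the frame, and $\theta_{v(y)}=\theta^*_o+yu_1$. In both polygons of an equation $y+y'=y''$, put $\theta_{i_a}=\theta_{i_0}+y(u_1+\dots+u_a)$ for $2\le a<\kappa$. Place the helper of each link of type $a$ so that $\theta_{\rm anchor}+\tau\theta_h=w_a$.

\begin{lemma}\label{lem:sim}
\begin{enumerate}
\item[(i)] If $\y$ is a solution with $y_0=1$, then $\zeta(\y)$ meets all requirements.
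\item[(ii)] If $\zeta$ meets all requirements, then there is a solution $\y$ with $\theta_{v(y)}-\theta_o=yu_1$ for every variable $y$. If $y_0=0$, then $\zeta$ is trivial.
\item[(iii)] Each node parameter in $\zeta(\y)$ is an affine function of at most one variable, or of the variables of a single equation. These functions come from a finite list, with rational coefficients, that depends only on the model.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\zeta(\y)$ every link has the required direction and a length in $[0,1]$. So (i) follows from \eqref{eq:range}. Part (iii) holds by construction, since a helper depends only on its anchor.

For (ii), the links from $o$ define $\y$, and the links of steps 2 and 3 give the inequalities. The two polygons of an equation have lengths $y$ and $y''-y'$. The parameters of their nodes $i_{\kappa-1}$ therefore differ by
\[
y'u_1+(y+y'-y'')u_\kappa .
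\]
This must be a multiple of $u_1$. Since $\kappa\ge3$, the vectors $u_1$ and $u_\kappa$ are independent, and the equation follows.

If $y_0=0$, then $\zeta$ is trivial on the frame. So $r=0$ and all frame nodes have the same parameter $z$, with $z+\tau z=0$. All variables and all polygon lengths vanish, so every node other than a helper has parameter $z$. For a helper, $A_a\subseteq\Max(z+\tau\theta_h,0)$ gives $\theta_h=-\tau z=z$.
\end{proof}

A template may require several states in one dyad, but a network shows only one. We get around this by replicating nodes. Suppose that every pair of distinct nodes has been given a nonempty set $T_{ij}\subseteq S$, with $T_{ji}=\overline{T_{ij}}$. Replace each node by a \emph{cluster} of $B=|S|!$ nodes. Divide the dyads between clusters $i$ and $j$ into $B$ perfect matchings, and assign each state of $T_{ij}$ to $B/|T_{ij}|$ of them. With any choice of states inside the clusters, we call the resulting network a \emph{blow-up}. For a parameter $\zeta$ on it, let $\bar\zeta$ be obtained by averaging the node parameters over each cluster.

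\begin{lemma}\label{lem:blow}
Let $x$ be a blow-up with at least three clusters, and let $\zeta\in\N(x)$. Then all states of each $T_{ij}$ are maximal for $\bar\zeta$. If $\bar\zeta$ is trivial, so is $\zeta$.
\end{lemma}

\begin{proof}
Take a matching in state $s$ and any state $s'$. On each of its dyads, the score of $s$ minus that of $s'$ is nonnegative. The mean of these numbers is $\bar\zeta_{ij}(s)-\bar\zeta_{ij}(s')$, which proves the first claim. If $\bar\zeta$ is trivial, all these numbers vanish. Then $r=0$, and $\theta_p+\tau\theta_{p'}=0$ whenever $p$ and $p'$ lie in different clusters. With three or more clusters, this makes $\zeta$ trivial.
\end{proof}

\subsection{Encoding a linear program in one network}\label{sec:hard}

Feasibility of a system of linear inequalities is P-hard under logspace reductions \citep{DLR79}. Homogenize such a system, and introduce new variables for doublings and partial sums. This puts the problem, in logarithmic space, into the following form:
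\begin{quote}
Given nonzero vectors $c_1,\dots,c_L\in\Z^d$ of $\ell_1$ norm at most $3$, is there a $\xi\in\R^d$ with $\xi_1>0$ and $\ip{c_l}\xi\ge0$ for all $l$?
\end{quote}
We may assume that every coordinate occurs in some $c_l$, and we put $c_0=(1,0,\dots,0)$. If the answer is yes, Cramer's rule gives a solution with $\xi_1=1$ in the box $[-3^d,3^d]^d$. Call such a solution a \emph{witness}.

Lemma~\ref{lem:sim} can express these inequalities, but a difficulty remains. A network must show a state in \emph{every} dyad, and each state imposes further inequalities. We must choose these states so that they hold at a witness, without knowing one. To do so we split $\xi$ into three shares, any two of which reveal nothing about it. This adapts the masking idea of \citet{ISW03}.

\paragraph{The system.}
The variables include $y_0,\dots,y_N$, with $\varepsilon=y_N$ and $N\geq3$, and three $d$-vectors $\mu,\mu',\mu''$. The equations are grouped into \emph{blocks}.
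\begin{itemize}
\item Each equation $y_j+y_j=y_{j-1}$, $1\le j\le N$, is a \emph{halving block}.
\item For $0\le l\le L$ there are three \emph{share blocks}. They compute, respectively,
\[
U_l=y_3+\ip{c_l}\mu,\qquad U'_l=y_3+\ip{c_l}{\mu'},\qquad U''_l=y_2+\ip{c_l}{\mu''}.
\]
Each starts from $y_3$ or $y_2$ and makes at most three additions or subtractions.
\item For $0\le l\le L$ there is a \emph{final block}. It computes $W_l=U_l+U_l'$ if $l\ge1$, and $W_0=(U_0+U_0')+\varepsilon$ if $l=0$.
\end{itemize}
The inequalities are $W_l\le U_l''$. In any solution with $y_0=1$, the vector $\xi=(\mu''-\mu-\mu')/\varepsilon$ has $\xi_1\ge1$ and $\ip{c_l}\xi\ge0$ for all $l$.

Conversely, for $\xi$ in the box, define $\y(\xi)$ by the equations together with
\[
y_0=1,\qquad\mu=(q^{-1},\dots,q^{-d}),\qquad\mu'=q^{-d}\mu,\qquad\mu''=\mu+\mu'+\varepsilon\xi ,
\]
where $q$ is a prime to be chosen. By Lemma~\ref{lem:sim}(iii), we can assign each node to a block whose variables determine its parameter.

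Take two nodes $i,i'$, possibly equal, and two states. Consider the difference of their scores at $(\theta_i+\tau\theta_{i'},r^*)$ under $\zeta(\y(\xi))$. After multiplication by a fixed positive integer, it has the form
\begin{equation}\label{eq:form}
\Phi(\xi)=\alpha+\beta2^{-j}+\beta'2^{-j'}+\gamma\varepsilon+\ip b\mu+\ip{b'}{\mu'}+\ip{b''}{\mu''}.
\end{equation}
The terms with $\beta$ and $\beta'$ come from halving blocks, and the term with $\gamma$ comes from the final block of $c_0$. All coefficients are integers. Their absolute values sum to at most a constant $C_0\ge1$ that depends only on the model.

Fix a prime $q>\max(C_0,36)$, put $\eta=q^{-2d}$, and choose $N=O(d)$ so that $\varepsilon=2^{-N}$ satisfies
\begin{equation}\label{eq:eps}
C_03^d\varepsilon<\eta^2/(2C_0).
\end{equation}
All entries of $\y(\xi)$ then lie in $[0,1]$, and $\y(\xi)$ solves the system whenever $\xi$ is a witness.

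\begin{lemma}\label{lem:mask}
For two nodes $i,i'$, put $\tilde\xi=c_l$ if exactly one of them is assigned to a final block and that block belongs to $c_l$. Put $\tilde\xi=0$ otherwise. Then every state that is maximal in $(i,i')$ for $\zeta(\y(\tilde\xi))$ is also maximal for $\zeta(\y(\xi))$, for every witness $\xi$.
\end{lemma}

\begin{proof}
It suffices to show that $\Phi(\tilde\xi)\ge0$ implies $\Phi(\xi)\ge0$. If $b''=0$, then $\Phi$ is constant. Otherwise one node belongs to a share block of $\mu''$. At most one node then belongs to a halving block, so we may take $\beta'=0$. Thus
\[
\Phi(\xi)=\alpha+\beta2^{-j}+\Omega+\varepsilon\bigl(\gamma+\ip{b''}\xi\bigr),
\qquad
\Omega=\ip{b+b''}\mu+\ip{b'+b''}{\mu'}.
\]
On the box, the last term of $\Phi$ has size at most $C_03^d\varepsilon$.

Suppose first that $b+b''$ and $b'+b''$ are not both zero. The entries of $\mu$ and $\mu'$ are distinct negative powers of $q$, and their coefficients in $\Omega$ are smaller than $q$ in size. So $\Omega$ is a multiple of $\eta$ whose reduced denominator is divisible by $q$. Consequently $\alpha+\beta2^{-j}+\Omega$ is a nonzero multiple of $\eta2^{-j}$, and $|\alpha+\Omega|\geq\eta$. Hence
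\[
|\alpha+\beta2^{-j}+\Omega|\ge\max\bigl(\eta2^{-j},\ \eta-C_02^{-j}\bigr)\ge\eta^2/(2C_0).
\]
By \eqref{eq:eps}, $\Phi$ has constant sign on the box.

Suppose next that $b=b'=-b''\ne0$. The other block then involves both $\mu$ and $\mu'$, so it is the final block of some $c_l$. It follows that $\tilde\xi=c_l$, that $\beta=0$, and that $b''=\lambda c_l$ for a scalar $\lambda$. If $\alpha\ne0$, the sign of $\Phi$ is again constant on the box. If $l=0$, then $\ip{c_0}\xi=\ip{c_0}{\tilde\xi}=1$, so $\Phi(\xi)=\Phi(\tilde\xi)$. In the remaining case $\alpha=\gamma=0$ and $\Phi(\xi)=\varepsilon\lambda\ip{c_l}\xi$. Here $\Phi(\tilde\xi)\ge0$ gives $\lambda\ge0$, and so $\Phi(\xi)\ge0$.
\end{proof}

\paragraph{The network.}
Where the template has a requirement, let $T_{ii'}$ be the required set. Elsewhere let it consist of one state that is maximal for $\zeta(\y(\tilde\xi))$. Form a blow-up $x$, choosing the states inside cluster $i$ by the same rule with $i'=i$.

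If a witness $\xi$ exists, copy the parameters of $\zeta(\y(\xi))$ to the clusters. By Lemmas~\ref{lem:sim}(i) and~\ref{lem:mask}, this gives a nontrivial element of $\N(x)$, so the MLE does not exist. If the linear program is infeasible, every solution of the additive system has $y_0=0$. By Lemmas~\ref{lem:sim}(ii) and~\ref{lem:blow}, $\N(x)=L_n$, so the MLE exists.

The network has $O(d+L)$ nodes. Each of its states is found by a bounded number of powers, products, sums and comparisons of numbers with $O(d)$ bits. These operations take logarithmic space \citep{HAB02}. Since P is closed under complement, existence of the MLE is P-complete.

\subsection{Large facets and large estimates}\label{sec:large}

Consider the template of the halving equations $y_j+y_j=y_{j-1}$, $1\le j\le N$, alone. Its number of nodes is an affine function of $N$. Let $\zeta^\circ=\zeta(\y)$ for $y_j=2^{-j}$.

\paragraph{Facets.}
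Given a large $n$, take $N=\Theta(n)$ so that the template fits on $n$ nodes, and extend $\zeta^\circ$ arbitrarily to the unused nodes. By Lemma~\ref{lem:geom}(ii), some facet of $P_n$ has a normal that meets the requirements with $y_0>0$. Every integer normal of this facet satisfies
\[
\theta_{v(y_0)}-\theta_o=2^N\bigl(\theta_{v(y_N)}-\theta_o\bigr)\ne0 .
\]
Hence $H_n\ge c2^N$.

\paragraph{A network whose MLE barely exists.}
Add to the template one more link of type $1$, from $v(y_N)$ to $o$. It forces $y_N\le0$, so the requirements now have only trivial solutions. Extend $\zeta^\circ$ by placing the new helper according to the usual rule. Then $\zeta^\circ$ meets every requirement except on one pair, formed by the free end and the helper of the new link. On this \emph{exceptional pair}, the states of $A_1'$ have defect $O(2^{-N})$.

Let $T_{ii'}=A_1'$ on the exceptional pair. On every other pair, let $T_{ii'}$ be the set of \emph{all} states maximal for $\zeta^\circ$. Copy $\zeta^\circ$ to the clusters, and form a blow-up with maximal states inside the clusters. By Lemma~\ref{lem:blow} its MLE exists.

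To reach any given large $n$, choose $N=\Theta(n)$ and add $O(1)$ further nodes. In $\zeta^\circ$, give them the parameter of the anchor of the new link. Let each of them show every state of $A_1$ against the cluster of that link's helper, and use maximal states in all their dyads. Any $\zeta\in\N(x)$ is trivial on the clusters, with a common parameter $z$. Each added node has $A_1\subseteq\Max(\theta+\tau z,0)$, so its parameter is also $z$. Thus the MLE $\hat\zeta$ still exists.

Let $\bar\zeta$ be the cluster average of $\hat\zeta$, and put $z_j=\bar\theta_{v(y_j)}-\bar\theta_o$. We show in three steps that $|z_0|\ge2^{N/2}$ for large $N$.

\medskip\noindent\emph{Step 1: the requirements nearly hold.}
Call $-\log p(\text{observed state})$ the \emph{loss} of a dyad. It is convex in the parameter. Apply Jensen's inequality to each matching, and then Gibbs' inequality. For any parameter, this bounds the total loss between clusters $i$ and $i'$ from below by
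\begin{equation}\label{eq:gibbs}
\frac{B^2}{|T_{ii'}|}\sum_{s\in T_{ii'}}-\log\bar p_{ii'}(s)\ \ge\ B^2\log|T_{ii'}|,
\end{equation}
where $\bar p$ belongs to the averaged parameter.

All nonzero defects of $\zeta^\circ$ are at least $c2^{-N}$, by Lemma~\ref{lem:sim}(iii). At the parameter $N2^N\zeta^\circ$, a dyad of a nonexceptional pair therefore has loss at most $\log|T_{ii'}|+|S|e^{-cN}$. The $B^2$ exceptional dyads have loss $O(N)$. The remaining $O(N)$ dyads, inside clusters or at added nodes, each have loss at most $\log|S|$. So the total loss at $\hat\zeta$ is at most
\[
B^2\sum_{i<i'}\log|T_{ii'}|+O(N).
\]
Only $O(N)$ pairs carry requirements. Subtracting \eqref{eq:gibbs} for all other pairs shows that the pairs with requirements have total loss $O(N)$ at $\hat\zeta$.

Let $\delta_j$ be the total loss at $\hat\zeta$ on the links of the $j$th equation. Then $\sum_j\delta_j=O(N)$. By Jensen's inequality again, every state required in these links has defect at most $\delta_j$ for $\bar\zeta$.

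\medskip\noindent\emph{Step 2: the vectors $z_j$ nearly halve.}
If the scores within each required set of the $j$th equation were equal, then $z_{j-1}=2z_j$. This follows from the remark after \eqref{eq:step} and the computation in Lemma~\ref{lem:sim}(ii). So $z_{j-1}-2z_j$ is a linear function of the differences of these scores, and the function is the same for every $j$. Hence $|z_j|\le\frac12|z_{j-1}|+C\delta_j$. Iterating and summing gives
\begin{equation}\label{eq:upper}
\sum_{N/2\le j\le N}|z_j|\le2^{1-N/2}|z_0|+O(N).
\end{equation}

\medskip\noindent\emph{Step 3: the vectors $z_j$ are not small.}
Take the inner product of the moment equations with $\zeta^\circ$. The result says that the total defect for $\zeta^\circ$ has expectation, under the fitted probabilities $\hat p$, equal to its observed value. That value is $O(2^{-N})$.

Fix $s\in A_1\setminus A_1'$ and $s'\in A_1'$, and consider the link from $o$ to $v(y_j)$ in the $j$th equation. Between its free end and its helper, $s$ has defect $2^{-j}\ip{\nu_1}{f(s')-f(s)}\ge c2^{-j}$ for $\zeta^\circ$. Since defects are nonnegative, $\hat p(s)\le C2^{j-N}$ in each of these dyads. Averaging $\log\hat p(s')-\log\hat p(s)$ over a matching in state $s'$ gives
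\[
\bar\zeta_{{\rm free},h}(s')-\bar\zeta_{{\rm free},h}(s)\ge(N-j)\log2-C-\delta_j .
\]
Between the anchor and the helper both states are required, so there the same difference has size at most $\delta_j$. The two differences differ by $\pm\ip{z_j}{f(s')-f(s)}$. Hence $|z_j|\ge c(N-j)-C-C\delta_j$, and
\[
\sum_{N/2\le j\le N}|z_j|\ge cN^2-O(N).
\]

Comparison with \eqref{eq:upper} gives $|z_0|\ge2^{N/2}$ for large $N$. Since $|z_0|\le C\|\hat\zeta\|$, we obtain $R_n\ge2^{cn}$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The $p_1$ models}\label{sec:p1}

\subsection{Constant and edge-dependent reciprocation}

\begin{corollary}
For the $p_1$ model with constant or edge-dependent reciprocation, deciding existence of the MLE is P-complete, and $H_n$ and $R_n$ are $2^{\Theta(n)}$. The marginal polytope has $n^{\Theta(n)}$ facets. With constant reciprocation there is, for every large $n$, a network whose MLE exists and has $|\hat\rho|\ge2^{cn}$.
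\end{corollary}

\begin{proof}
Both models are wild, so Theorem~\ref{thm:main}(b) applies. Permuting the nodes $v(y_1),\dots,v(y_N)$ in the facet of Section~\ref{sec:large} gives $N!$ different facets. Conversely, a facet is determined by a sign and $O(n)$ of the $O(n^2)$ equations $\zeta_{ij}(s)=\zeta_{ij}(s')$.

For constant reciprocation, the frame has $r^*\ne0$. Otherwise \eqref{eq:range} would give $w_a=0$ and make each $\nu_a$ normal to a side of the unit square, whereas the $\nu_a$ lie on at least three lines. By Step~1 and Lemma~\ref{lem:geom}(iii), the restriction of $\bar\zeta$ to the frame lies within distance $O(N)$ of $\lambda\zeta^*+L_{2\kappa}$ for some $\lambda$. The bound on $|z_0|$ gives $|\lambda|\ge c2^{N/2}$, and $\hat\rho=\lambda r^*+O(N)$.
\end{proof}

For these two models we can say more: they contain other statistical models exactly. The \emph{real fiber} of a network $x$ is the set of all collections $(p_{ij})$ of dyad distributions with expected sufficient statistic $t(x)$. Its $0/1$ points are the networks with the same statistic as $x$. Its unique point of maximal entropy is the extended MLE \citep{Cs75,FR12}.

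Now consider a logistic regression with responses $y\in\{0,1\}^d$, whose covariate vectors are the columns $D_j$ of an integer matrix $D$. Rational covariates can be rescaled to this form. Its real fiber is
\[
Z=\{z\in[0,1]^d:Dz=Dy\},
\]
and its extended MLE is again the point of maximal entropy.

\begin{theorem}\label{thm:univ}
Put $K=6\max_j\|D_j\|_1+3$. There is a network $x$ on at most $6Kd$ nodes whose real fiber, under either constant or edge-dependent reciprocation, is affinely isomorphic to $Z$. At the point corresponding to $z$, each $j$ has its own set of $6K$ dyads, which take two fixed states with probabilities $z_j$ and $1-z_j$. All other dyads take their observed states with probability one.

Consequently, the networks with statistic $t(x)$ correspond bijectively to $Z\cap\{0,1\}^d$, and the extended MLE of $x$ corresponds to the extended MLE of the logistic regression.
\end{theorem}

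\begin{proof}
We first express $Z$ through line sums in three directions in the plane, as in discrete tomography \citep{GGP99}. We then turn points and lines into nodes.

\medskip\noindent\emph{Words.}
For each row $l$ of $D$ take four letters $l^1,l^2,l^3,l^4$. For each column $j$ we form a cyclic word of length $2K$. Even positions have sign $+$ and odd positions have sign $-$. Since $K$ is odd, opposite positions have opposite signs.

Place $l^1$ and $l^2$ in $|D_{lj}|$ positions each, all with the sign of $D_{lj}$. Place $l^3$ opposite each $l^1$, and $l^4$ opposite each $l^2$. We can do this without using adjacent positions, by taking the $i$th of the $2\|D_j\|_1$ positions for the letters $l^1,l^2$ from $\{3i,3i+1\}$. Fill each remaining pair of opposite positions with a \emph{private} letter, used nowhere else.

Give the letters distinct real values $\eta$ such that $\eta(l^1)+\eta(l^2)=\eta(l^3)+\eta(l^4)$, choosing the private values generically. The alternating sum of the values around each word is zero. The alternating sum over a nonempty proper cyclic interval of even length is not zero. Indeed, the interval or its complement has length between $2$ and $K$, so it contains exactly one occurrence of some private letter.

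\medskip\noindent\emph{Points.}
To the positions $\pi$ of a word, attach points $(a_\pi,b_\pi)$ such that $a_\pi-b_\pi$ is the value of the letter at $\pi$, and
\[
b_\pi=b_{\pi+1}\quad(\pi\text{ even}),\qquad a_\pi=a_{\pi+1}\quad(\pi\text{ odd}).
\]
These conditions are consistent because the full alternating sum vanishes. No other first or second coordinates coincide within the word, because the partial sums do not vanish. Translate the words in the direction $(1,1)$ so that different words share no horizontal or vertical line. Rescale the resulting set $\Pi$ into $(-1,1)^2$.

For $z\in[0,1]^d$, give the points of word $j$ the weight $z_j$ at even positions and $1-z_j$ at odd positions. These are exactly the weightings $\omega\in[0,1]^\Pi$ with sum $1$ on every horizontal and vertical line meeting $\Pi$. The sum on the diagonal line of a private letter is then $1$. The sum on the diagonal line of a letter of row $l$ is $\pm(Dz)_l$ plus a constant. So $Z$ is identified with the set of weightings that have the same line sums, in all three directions, as the weighting given by $y$.

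\medskip\noindent\emph{The network.}
The nodes are the $2Kd$ points of $\Pi$ and the lines in the three directions that meet $\Pi$. There are at most $4Kd$ such lines. Give the nodes the following sender and receiver effects:
\[
\begin{array}{c|cccc}
\text{node}&\text{point }(a,b)&\text{line }a=\gamma&\text{line }b=\gamma&\text{line }a-b=\gamma\\ \hline
\alpha&a-10&*&10-\gamma&20\\
\beta&b-10&10-\gamma&*&20-\gamma
\end{array}
\]
The entries $*$ are chosen in $(0,1)$ so that all lines have different values of $\alpha-\beta$.

Compare the three nonmutual states of a dyad, whose scores are $0$, $\alpha_i+\beta_j$ and $\alpha_j+\beta_i$. Between two points, the empty state is the unique best one. Between two lines, one of the two edges is the unique best one. Between a point and a line the best state is unique unless the point lies on the line. In that case there are exactly two best states:
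\begin{itemize}
\item for a vertical line, the edge from the point to the line, or no edge;
\item for a horizontal line, the edge from the line to the point, or no edge;
\item for a diagonal line, the edge from the point to the line, or the reverse edge.
\end{itemize}
At a given point, let $p_1,p_2,p_3$ be the probabilities of the first alternative in these three dyads. Define $x$ by using best states everywhere, with
\begin{equation}\label{eq:three}
(p_1,p_2,p_3)=(1-\omega,\ \omega,\ \omega),
\end{equation}
where $\omega$ is the weight of the point given by $y$.

The network $x$ has no mutual dyads. So in both models its real fiber consists of the collections with no mutual probability and with the observed in- and out-degrees as expected degrees. The degrees determine the total score, so such a collection is supported on best states.

The out-degree of a point gives $p_1+p_3=1$, and its in-degree gives $p_2+(1-p_3)=1$. Together these say exactly that \eqref{eq:three} holds for some $\omega\in[0,1]$. The degrees of the lines then say exactly that $\omega$ has the prescribed line sums. This is the claimed isomorphism.

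Each word has $2K$ points, and so accounts for $6K$ dyads. The entropy of the collection is therefore $6K$ times the entropy of $z$, and the two maximizers correspond.
\end{proof}

Exact conditional inference for $p_1$ thus contains exact logistic regression as a special case. For example, it is NP-complete to decide whether an observed network shares its sufficient statistic with any other network. To see this, take $y=0$ and $D=(D'\ \ {-\mathbf 1})$, where $D'$ is the incidence matrix of a family of nonempty sets. The nonzero $0/1$ points of $Z$ are then the exact covers.

\medskip\noindent{\bf Remark.} All these results concern the worst case, and they do not conflict with good behavior of the MLE on typical networks. They do limit what a procedure can guarantee for every network. In particular, with reciprocation, no threshold of polynomial size on the fitted parameters separates existent from nonexistent MLEs. In a tame model every existent MLE lies below such a threshold.

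\subsection{The case $\rho=0$}

Here $Q$ is a square and $m=0$. The digraph $\Gamma(x)$ consists of two mirror copies of a bipartite digraph on $n$ senders and $n$ receivers. For $i\ne j$, that digraph has an arc from receiver $j$ to sender $i$ if the edge $i\to j$ is present, and the opposite arc otherwise. Proposition~\ref{prop:tame} says that the MLE exists exactly when it is strongly connected. This is the criterion of \citet{Fi81} for a Rasch table with its diagonal removed.

Up to a constant, every potential is a nonnegative combination of the indicators of its upper level sets. So every facet has a normal with entries in $\{0,\pm1\}$, and there are at most $4^n$ facets. Adding the single parameter $\rho$ turns the square into a tetrahedron and raises the number of directions from two to four. By the results above, the number of facets then becomes $n^{\Theta(n)}$, their coefficients become exponential, and the existence problem becomes P-complete.

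\end{document}
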